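# Sharp Bounds on the Limiting Stationarity of the Moreau Envelope Reformulation of Bilevel Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2023) solve bilevel programs by computing KKT points of a relaxation in which the lower level objective may exceed its Moreau envelope, with parameter $\gamma$, by a tolerance $\epsilon$. We determine how much stationarity these points retain as $\epsilon\to0$. Suppose that the upper level objective is $C^1$, and that the lower level program is convex, with a fixed feasible set, an inner semicontinuous solution map and quadratic growth of modulus $\mu$. If $\gamma\mu>2$, every limit of KKT points has relative stationarity residual at most $1/(\gamma\mu-1)$ on the lower level solution set. If the lower level objective is a squared convex residual, the bound is $1/(1+2\gamma\mu)$ for every $\gamma$. Both constants are best possible, even when the bilevel program is a linear program in two variables. For $\gamma\mu<2$, every feasible point can be a limit of strict local minimizers. Two further examples have unique lower level solutions and convex value function relaxations. In the first, strict local minimizers become dense along the feasible set. In the second, the algorithm of Gao et al., run with exact subproblem solutions from a box of initial points, selects the worst upper level decision.

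## 1. Introduction

Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be closed convex sets. We consider the bilevel program

$$
({\rm BP})\qquad \min_{x\in X,\ y\in Y}F(x,y)\quad\text{s.t.}\quad y\in S(x):=\operatorname*{argmin}_{w\in Y}f(x,w),
$$

where $f(x,\cdot)$ is convex. Write $v(x)$ for the lower level optimal value. When $f$ is jointly convex, Ye et al. (2023) apply difference of convex programming to the relaxed constraint $f-v\le\epsilon$. To cover objectives that are only weakly convex in $(x,y)$, Gao et al. (2023) replace $v$ by the Moreau envelope

$$
v_\gamma(x,y):=\min_{w\in Y}\Big\{f(x,w)+\frac1{2\gamma}\|w-y\|^2\Big\} \tag{1}
$$

and solve

$$
({\rm VP})_\gamma^\epsilon\qquad \min_{(x,y)\in X\times Y}F(x,y)\quad\text{s.t.}\quad G(x,y):=f(x,y)-v_\gamma(x,y)\le\epsilon .
$$

Their justification has two parts. Under suitable assumptions, their algorithm iP-DwCA converges to a KKT point of $({\rm VP})_\gamma^\epsilon$ (their Section 5.2). For small $\epsilon$, *some* local minimizer of $({\rm VP})_\gamma^\epsilon$ lies near the solution set of (BP) (their Proposition 6). The natural improvement would join the two parts by showing that the computed points become stationary for (BP) as $\epsilon\to0$. The question also matters for later methods built on $G$ (Liu et al., 2024; Alcantara et al., 2026).

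The closest result is due to Bai et al. (2026). For a related regularized gap function, with $C^2$ lower level data and constraint qualifications, they prove that limits are C-stationary for the complementarity reformulation. They also show that M-stationarity can fail. For the gap penalty of a variational inequality, Kalmoun (2026) constructs strict local minimizers that tend to a local maximizer of the bilevel program. His upper level objective is concave, and the limit is still a stationary point. Shen et al. (2023) find infeasible local solutions of a gradient norm penalty for a nonconvex lower level.

In this paper, we show that the improvement fails for every finite $\gamma$, and we compute the exact size of the failure under quadratic growth. We prove a necessary condition for a point to be a limit of KKT points, and we construct lower level programs that realize it. In all our examples $F$ is linear and $f-v$ is jointly convex. Thus (BP) and its value function relaxation are convex programs, and the spurious solutions are caused by the envelope alone. The lower level objectives in the examples are not $C^2$, which the framework of Gao et al. permits.

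Section 2 fixes the setting. We derive the necessary condition in Section 3 and prove its sharpness in Section 4. Section 5 treats programs with a unique lower level solution and the behavior of iP-DwCA.

## 2. Relaxed Moreau envelope reformulation

### 2.1 Setting and KKT points

Put $C=X\times Y$. Throughout, $F$ is continuously differentiable, $f$ is weakly convex on an open convex set containing $C$, $f(x,\cdot)$ is convex on $Y$, and $S(x)\ne\emptyset$ for $x\in X$. We write $\partial$ for the Fréchet subdifferential, $\delta_Y$ for the indicator function of $Y$, and $\mathcal N$ and $\mathcal T$ for normal and tangent cones.

Fix $(x,y)\in C$ and put $\varphi=f(x,\cdot)-v(x)+\delta_Y$. Let $\tilde y$ be the minimizer in (1), and let $h=(y-\tilde y)/\gamma$. It is standard that $h=\nabla_yv_\gamma(x,y)\in\partial\varphi(\tilde y)$. Consequently,

$$
\varphi(y)-\varphi(\tilde y)\ge\gamma\|h\|^2,\qquad G(x,y)\ge\tfrac\gamma2\|h\|^2. \tag{2}
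$$

We use the solution concept of Gao et al. (2023).

**Definition 1.** A feasible point $z$ of $({\rm VP})_\gamma^\epsilon$ is a *KKT point* if some $\lambda\ge0$ satisfies $\lambda(G(z)-\epsilon)=0$ and

$$
0\in\nabla F(z)+\lambda\big(\partial f(z)-\partial v_\gamma(z)\big)+\mathcal N_C(z).
$$

Gao et al. require $\gamma<1/\rho_f$ when the weak convexity modulus $\rho_f$ is positive, and take $\gamma=\infty$ when $\rho_f=0$. Subtracting $\frac\rho2\|x\|^2$ from $f$ changes neither $S$ nor $G$. After adding a dummy variable $x$ if necessary, each jointly convex example below therefore yields an instance in which their rule forces $\gamma<1/\rho$.

### 2.2 A test for strict local minimality

All our examples are verified by the following first order condition.

**Lemma 2.** *Let $z\in C$, let $v_\gamma$ be finite and weakly convex near $z$, and let $\lambda>0$. Put*

$$
L(d)=\langle\nabla F(z),d\rangle+\lambda G'(z;d).
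$$

*Suppose that $L\ge0$ on $\mathcal T_C(z)$, and that no nonzero $d\in\mathcal T_C(z)$ satisfies $L(d)=\langle\nabla F(z),d\rangle=0$. Then $z$ is a strict local minimizer and a KKT point of $({\rm VP})_\gamma^\epsilon$ with $\epsilon=G(z)$.*

**Proof.** Suppose that feasible points $z_k\neq z$ converge to $z$ with $F(z_k)\le F(z)$. Let $d$ be a cluster point of $(z_k-z)/\|z_k-z\|$. Since $G$ is locally Lipschitz and directionally differentiable, $\langle\nabla F(z),d\rangle\le0$ and $G'(z;d)\le0$. As $L(d)\ge0$, both quantities vanish, a contradiction.

Next take $\xi\in\partial v_\gamma(z)$. The convex function $d\mapsto\langle\nabla F(z)-\lambda\xi,d\rangle+\lambda f'(z;d)$ majorizes $L$, so it is minimized over $\mathcal T_C(z)$ at zero. Its optimality condition is the KKT inclusion. ∎

## 3. Properties of limits of KKT points

### 3.1 A subgradient inequality

The $y$-component of the KKT condition involves the difference between a subgradient at $y$ and one at $\tilde y$. In the limit, both directions are normal to the lower level solution set, but their difference need not be. A growth condition controls the size of the subtracted term.

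**Assumption 1.** There is $\mu>0$ such that $f(x,y)-v(x)\ge\frac\mu2\operatorname{dist}(y,S(x))^2$ on $C$.

We obtain a stronger estimate when the objective is a squared convex residual.

**Assumption 2.** For each $x\in X$, the function $\sqrt{f(x,\cdot)-v(x)}$ is convex on $Y$.

Assumption 2 holds for least squares losses, squared hinge losses and sums of squared distances to convex sets, whenever the optimal value is zero.

**Lemma 3.** *Under Assumption 1, every $g\in\partial\varphi(y)$ satisfies*

$$
\langle g-h,h\rangle\ge p\|h\|^2 \tag{3}
$$

*with $p=\max\{\gamma\mu/2-1,0\}$. Under Assumptions 1 and 2, (3) holds with $p=\gamma\mu$. Without either assumption, it holds with $p=0$.*

**Proof.** We may assume $h\ne0$. Put $\kappa=\gamma\mu$, $H=\gamma\|h\|^2$, $a=\varphi(\tilde y)$ and $b=\varphi(y)$. Convexity and (2) give

$$
\gamma\langle g,h\rangle\ge b-a\ge H,
$$

which is (3) with $p=0$.

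For $s\in S(x)$ we have $\langle h,\tilde y-s\rangle\ge a$, and hence $\langle h,y-s\rangle\ge a+H$. Assumption 1 now yields

$$
b\ge\frac{\mu(a+H)^2}{2\|h\|^2}\ge\frac\kappa2H+\kappa a .
$$

If $\kappa>2$, it follows that $\gamma\langle g,h\rangle\ge b-a\ge\kappa H/2$. This proves the first assertion.

Suppose in addition that $r=\sqrt\varphi$ is convex. For $w,w'\in Y$ and $t\in[0,1]$, we have $\varphi(w+t(w'-w))\le\big(r(w)+t(r(w')-r(w))\big)^2$. Letting $t\downarrow0$ gives

$$
\langle\xi,w'-w\rangle\le2r(w)\big(r(w')-r(w)\big)\qquad\text{for }\xi\in\partial\varphi(w).
$$

Put $A=\sqrt a$ and $B=\sqrt b$, and let $s$ be the projection of $\tilde y$ onto $S(x)$. The choices $(w,w')=(\tilde y,y)$, $(y,\tilde y)$ and $(\tilde y,s)$ give, respectively,

$$
H\le2A(B-A),\qquad \gamma\langle g,h\rangle\ge2B(B-A),\qquad 2A^2\le\|h\|\,\|\tilde y-s\|\le\|h\|A\sqrt{2/\mu}.
$$

The first inequality shows that $A>0$. The third then gives $H\ge2\kappa A^2$, so the first gives $B/A\ge1+\kappa$. Therefore $\gamma\langle g,h\rangle\ge(B/A)H\ge(1+\kappa)H$. ∎

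### 3.2 A necessary condition

Every local minimizer $(\bar x,\bar y)$ of (BP) satisfies $-\nabla_yF(\bar x,\bar y)\in\mathcal N_{S(\bar x)}(\bar y)$. We now bound the violation of this condition. We call $S$ *inner semicontinuous* at $\bar x$ if, whenever $x_k\to\bar x$ in $X$, each point of $S(\bar x)$ is a limit of points $s_k\in S(x_k)$.

**Theorem 4.** *Let $(x_k,y_k)\to(\bar x,\bar y)$ be KKT points of $({\rm VP})_\gamma^{\epsilon_k}$ with $\epsilon_k\to0$, and let $S$ be inner semicontinuous at $\bar x$. Then $\bar y\in S(\bar x)$. Moreover, the following hold for $u=-\nabla_yF(\bar x,\bar y)$ and $N=\mathcal N_{S(\bar x)}(\bar y)$.*

*(a) Either $u=0$, or $\langle u,h\rangle\ge0$ for some nonzero $h\in N$.*

*(b) Suppose that Assumption 1 holds and $p=\gamma\mu/2-1>0$, or that Assumptions 1 and 2 hold and $p=\gamma\mu$. Then there is $h$ with*

$$
h\in N,\qquad u+h\in N,\qquad\langle u,h\rangle\ge p\|h\|^2. \tag{4}
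$$

*In particular,*

$$
\operatorname{dist}(u,N)\le\frac{\|u\|}{1+2p}. \tag{5}
$$

**Proof.** Let $\varphi_k,\tilde y_k,h_k$ correspond to $(x_k,y_k)$. By (2), $h_k\to0$, so $\tilde y_k\to\bar y$. Passing to the limit in $f(x_k,w)\ge f(x_k,\tilde y_k)+\langle h_k,w-\tilde y_k\rangle$ for $w\in Y$ shows that $\bar y\in S(\bar x)$.

Put $u_k=-\nabla_yF(x_k,y_k)$, and let $\lambda_k$ be the multipliers. If $\lambda_k=0$ infinitely often, then $u\in\mathcal N_Y(\bar y)\subseteq N$, and all the conclusions are immediate. Otherwise, for large $k$ the KKT condition gives

$$
u_k=\lambda_k(g_k-h_k),\qquad g_k\in\partial\varphi_k(y_k).
$$

For $s_k\in S(x_k)$ we have $\langle g_k,s_k-y_k\rangle\le0$ and $\langle h_k,s_k-\tilde y_k\rangle\le0$. By inner semicontinuity, every cluster point of nonnegative multiples of $g_k$, or of $h_k$, belongs to $N$.

If $h_k=0$ infinitely often, then again $u\in N$. If not, Lemma 3 shows that any cluster point of $h_k/\|h_k\|$ satisfies (a).

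In case (b), Lemma 3 gives $\langle u_k,\lambda_kh_k\rangle\ge p\|\lambda_kh_k\|^2$. Thus $\lambda_kh_k$ is bounded, and any cluster point $h$ satisfies (4). Finally,

$$
u-\frac{2p}{1+2p}(u+h)=\frac{u-2ph}{1+2p},\qquad \|u-2ph\|^2=\|u\|^2-4p\big(\langle u,h\rangle-p\|h\|^2\big)\le\|u\|^2,
$$

which proves (5). ∎

The proof does not use complementarity. It therefore also covers stationary points of the penalty functions $F+\lambda_kG$ along which $G\to0$. For the value function relaxation the term $h_k$ is absent, and the same argument gives $u\in N$.

If $\bar y$ lies in the relative interior of $S(\bar x)$, then $N$ is a subspace and (4) forces $u\in N$. In case (b), a nonzero residual is thus confined to the relative boundary.

## 4. Sharpness of the necessary condition

It suffices to consider programs without an upper level variable. In this section $Y=\mathbb R^m$, $F(y)=-\langle u,y\rangle$, and the solution set $S$ is prescribed. For $p>0$, define the strict versions of the conditions in Theorem 4:

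$$
\begin{aligned}
\Sigma_0&=\{s\in S:\ \langle u,h\rangle>0\text{ for some }h\in\mathcal N_S(s)\},\\
\Sigma_p&=\{s\in S:\ \langle u,h\rangle>p\|h\|^2\text{ and }u+h\in\mathcal N_S(s)\text{ for some }h\in\mathcal N_S(s)\}.
\end{aligned}
$$

Multiplying $f$ by $\gamma$ reduces the proofs to envelope parameter $1$ and growth modulus $\kappa=\gamma\mu$.

Both constructions interpolate values and subgradients at which Lemma 3 is nearly tight. The idea of turning tight inequalities into functions in this way comes from performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017).

### 4.1 General convex lower level programs

We create one local minimizer by modifying $\frac\kappa2\operatorname{dist}(\cdot,S)^2$ inside a shell around $S$. Disjoint shells allow infinitely many such modifications.

**Theorem 5.** *Let $S$ be nonempty, compact and convex. Let $\gamma,\mu>0$ with $\gamma\mu\ne2$, and put $p=\max\{\gamma\mu/2-1,0\}$. There is a convex function $f:\mathbb R^m\to\mathbb R$ with solution set $S$ that satisfies Assumption 1 and has the following property. Every point of $\operatorname{cl}\Sigma_p$ is a limit of points $y_k$ that are strict local minimizers and KKT points of $({\rm VP})_\gamma^{\epsilon_k}$, for some positive $\epsilon_k\to0$.*

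**Proof.** Put $f_0=\frac\kappa2\operatorname{dist}(\cdot,S)^2$. If $\Sigma_p$ is empty, take $f=f_0$. Otherwise fix $s\in\Sigma_p$ and $R>0$. Let $h_0$ witness that $s\in\Sigma_p$, and put $h=h_0/\|h_0\|$. We will use

$$
g=h+\tau u,\qquad q=\langle g,h\rangle>1,
$$

for a suitable $\tau>0$.

*Choice of parameters.* If $\kappa>2$, take $\tau=1/\|h_0\|$. Then $g\in\mathcal N_S(s)$ and $q>\kappa/2$. Put $q_0=q$ and $\ell=2+\tau\|u\|$. If $\kappa<2$, put $q_0=1$ and $\ell=2+\|u\|$. In either case, choose $a>0$ and then $t>0$ with

$$
2\kappa a<1,\qquad\tfrac\kappa2(1+2a)^2<q_0,\qquad 2\ell t/\kappa<R,\qquad(1+2a)t<R.
$$

If $\kappa<2$, now choose $\tau\in(0,1]$ with $\tau\|u\|\operatorname{diam}S\le at$. In both cases $q\ge q_0$, and on $D=(S-s)/t$ we have $\langle h,\cdot\rangle\le0$ and $\langle g,\cdot\rangle\le a$.

*One modification.* Choose $b$ with $\max\{1+a,q\}<b<q+a$. Put $\tilde w=2ah$, $w^*=(1+2a)h$, and

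$$
\psi_1(w)=\langle h,w\rangle-a,\qquad\psi_2(w)=b+\langle g,w-w^*\rangle+\eta\|w-w^*\| .
$$

For sufficiently small $\eta\in(0,1]$, the following hold.

1. $\psi_2(w^*)=b$ exceeds both $\psi_1(w^*)=1+a$ and $\frac\kappa2\|w^*\|^2$.
2. $\psi_1(\tilde w)=a$ exceeds both $\psi_2(\tilde w)=b-q+\eta$ and $\frac\kappa2\|\tilde w\|^2=2\kappa a^2$.
3. Both functions are negative on $D$. For $\psi_2$, this follows from the boundedness of $D$ and $b+a-(1+2a)q<2a(1-q)<0$.

Let $\psi(y)=t^2\max\{\psi_1,\psi_2\}((y-s)/t)$. This function is convex, $\ell t$-Lipschitz and negative on $S$. Hence $\psi<\ell t\operatorname{dist}(\cdot,S)\le f_0$ wherever $\operatorname{dist}(\cdot,S)\ge R$. By compactness, there is $r\in(0,R)$ such that $\psi<0$ wherever $\operatorname{dist}(\cdot,S)\le r$. Thus $\psi<f_0$ outside the shell

$$
U=\{y:\ r<\operatorname{dist}(y,S)<R\}.
$$

By properties 1 and 2, $U$ contains $y^*=s+tw^*$ and $\tilde y=s+t\tilde w$.

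Let $f$ be any finite convex function that equals $\max\{f_0,\psi\}$ on $U$. Property 2 gives $\nabla f(\tilde y)=th=y^*-\tilde y$, so $\tilde y$ is the proximal point of $y^*$. Property 1 then gives

$$
G'(y^*;d)=t\big(\langle g,d\rangle+\eta\|d\|\big)-t\langle h,d\rangle=t\big(\tau\langle u,d\rangle+\eta\|d\|\big).
$$

Lemma 2 applies at $y^*$ with $\lambda=1/(t\tau)$ and $L(d)=\eta\|d\|/\tau$. Also $\|y^*-s\|<R$, and $G(y^*)>0$ by (2).

*All modifications.* List a countable dense subset of $\Sigma_p$ as $s_1,s_2,\dots$, with each point repeated infinitely often. Apply the construction to $s_j$ with $R_1=1$ and $R_{j+1}=r_j/2$. This produces functions $\psi^{(j)}$, disjoint shells $U_j$ and points $y_j^*$.

The convex function $f=\sup\{f_0,\psi^{(1)},\psi^{(2)},\dots\}$ equals $\max\{f_0,\psi^{(j)}\}$ on $U_j$ and equals $f_0$ outside the shells. It is therefore finite, has solution set $S$ and satisfies Assumption 1. Every point of $\operatorname{cl}\Sigma_p$ is a cluster point of $(y_j^*)$. Finally, $G(y_j^*)\to0$ because $G$ is continuous and vanishes on $S$. ∎

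Theorems 4 and 5 exhibit a transition at $\gamma\mu=2$. Take $S=[0,1]\times\{0\}$ and $u=(1,1)$, so that $\Sigma_0=S$. When $\gamma\mu>2$, no relative interior point of $S$ can be a limit of KKT points. When $\gamma\mu<2$, a single function $f$ makes every point of $S$ a limit of strict local minimizers.

### 4.2 Squared residuals

Theorem 5 uses special sequences of tolerances. Under Assumption 2 we give a semi-algebraic construction that works for all small tolerances.

**Theorem 6.** *Let $S$ be a nonempty polytope and let $\gamma,\mu>0$. Let $V$ be the set of vertices in $\Sigma_{\gamma\mu}$ that do not minimize $F$ on $S$. There is a semi-algebraic convex function $f$ with solution set $S$ that satisfies Assumptions 1 and 2 and has the following property. For every sufficiently small $\epsilon>0$ and every $s\in V$, problem $({\rm VP})_\gamma^\epsilon$ has a strict local minimizer, which is a KKT point, within distance $O(\sqrt\epsilon)$ of $s$.*

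**Proof.** Fix $s\in V$ and a witness $h_0$. The cone $N=\mathcal N_S(s)$ has nonempty interior. After adding a small interior vector to $h_0$, we may assume that $h_0$ and $u+h_0$ lie in $\operatorname{int}N$. Put

$$
\tau=1/\|h_0\|,\qquad h=\tau h_0,\qquad g=h+\tau u,\qquad q=\langle g,h\rangle>1+\kappa,\qquad e=g-qh.
$$

Then $e\perp h$. Also $e\neq0$, since otherwise $u\in N$ and $s$ would be optimal.

For $P\ge1/(q-1)$, define

$$
\tilde w=Ph-\frac{P(q-1)-1}{\|e\|^2}\,e,\qquad w^*=\tilde w+h,\qquad Q=1+P+q .
$$

Direct calculation gives

$$
\langle h,\tilde w\rangle=P,\quad\langle h,w^*\rangle=\langle g,\tilde w\rangle=1+P,\quad\langle g,w^*\rangle=Q,\quad PQ-(1+P)^2=P(q-1)-1.
$$

At $P=1/(q-1)$, both $P/\|\tilde w\|^2$ and $Q/\|w^*\|^2$ equal $q-1>\kappa$. We can therefore fix a slightly larger $P$ with

$$
P>\kappa\|\tilde w\|^2,\qquad Q>\kappa\|w^*\|^2,\qquad PQ>(1+P)^2. \tag{6}
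$$

Let $\Pi$ be the orthogonal projection onto $(w^*)^\perp$, and put

$$
\psi_1^s(w)=\frac{\langle h,w\rangle}{\sqrt P},\qquad\psi_2^s(w)=\frac{\langle g,w\rangle+\eta\|\Pi w\|}{\sqrt Q}.
$$

For small $\eta>0$, both functions are negative on $(S-s)\setminus\{0\}$, and (6) gives

$$
\psi_1^s(\tilde w)=\sqrt P>\max\{\psi_2^s(\tilde w),\sqrt\kappa\|\tilde w\|\},\qquad\psi_2^s(w^*)=\sqrt Q>\max\{\psi_1^s(w^*),\sqrt\kappa\|w^*\|\}.
$$

Carry this out for each $s\in V$, and define

$$
f(y)=\frac12\Big(\max\big\{\sqrt\kappa\operatorname{dist}(y,S),\ \psi_i^s(y-s):\ s\in V,\ i=1,2\big\}\Big)^2 .
$$

This function is semi-algebraic and convex, has solution set $S$, and satisfies both assumptions.

Near a given $s\in V$, the terms belonging to other vertices are negative. For small $t>0$, it follows that $f=\frac12\psi_1^s(\cdot-s)^2$ near $s+t\tilde w$, and $f=\frac12\psi_2^s(\cdot-s)^2$ near $y_t=s+tw^*$. Hence $\nabla f(s+t\tilde w)=th$, so $s+t\tilde w$ is the proximal point of $y_t$. We obtain

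$$
G(y_t)=\tfrac12t^2(Q-P-1)=\tfrac12qt^2,\qquad G'(y_t;d)=t\big(\tau\langle u,d\rangle+\eta\|\Pi d\|\big).
$$

With $\lambda=1/(t\tau)$ we have $L(d)=\eta\|\Pi d\|/\tau$. This vanishes only on multiples of $w^*$, and $\tau\langle u,w^*\rangle=q\ne0$. Lemma 2 applies, and we take $t=\sqrt{2\epsilon/q}$. ∎

### 4.3 The exact constants

**Corollary 7.** *Fix $\gamma,\mu>0$. In the setting of Theorem 4, the supremum of $\operatorname{dist}(u,N)/\|u\|$ over all instances and all limits with $u\neq0$ is as follows.*

| Class of lower level programs | Supremum |
|---|---|
| Assumption 1, with $\gamma\mu\le2$ | $1$ |
| Assumption 1, with $\gamma\mu>2$ | $1/(\gamma\mu-1)$ |
| Assumptions 1 and 2 | $1/(1+2\gamma\mu)$ |

*The suprema are unchanged if one allows only linear $F$, the solution set $[0,1]^2$, and limits of strict local minimizers.*

**Proof.** The upper bounds follow from (5) and $0\in N$.

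At a vertex of $S=[0,1]^m$, the cone $N$ is an orthant. Write $u=u'+u''$, where $u'$ is the projection of $u$ onto $N$. Then $-u''\in N$ and $u'\perp u''$. For $p>0$, the vector $h=u'/(2p)-u''$ satisfies $h\in N$, $u+h\in N$ and

$$
\langle u,h\rangle-p\|h\|^2=\frac{\|u\|^2-(1+2p)^2\|u''\|^2}{4p}.
$$

Thus every vertex at which (5) is strict belongs to $\Sigma_p$.

For $m=2$ and $u=(\cos\vartheta,\sin\vartheta)$ with $0<\vartheta<\pi/2$, the vertex $(1,0)$ has relative residual $\sin\vartheta$. Theorems 5 and 6 now give the last two rows. For the first row, apply the second with moduli $\mu'>\mu$ such that $\gamma\mu'\downarrow2$. ∎

The same calculation gives exponentially many spurious solutions. Take $S=[0,1]^m$ and $u=(1,\dots,1)$. Theorem 6 then applies simultaneously to every vertex with $j$ zero coordinates, where $1\le j<m/(1+2\gamma\mu)^2$. Such a vertex is suboptimal by exactly $j$.

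## 5. Examples with a unique lower level solution

Gao et al. (2023, Proposition 17) use strict convexity of the lower level to verify their constraint qualification. In that case $S(x)$ is a singleton, and the residual in Theorem 4 is zero. We show that stationarity can then fail in the variable $x$.

### 5.1 A strictly convex lower level program

Let $\mathcal D$ be the set of dyadic rationals in $(0,1)$. Give $s=i2^{-j}$, with $i$ odd, the weight $c_s=4^{-j}$. The weights sum to $1/2$. Define

$$
w(r)=2-\sum_{s\in\mathcal D}c_s|r-s|,\qquad f(x,y)=\frac{y^4}{w(x+y)},\qquad F(x,y)=-x-2y, \tag{7}
$$

with $X=[0,1]$ and $Y=[-1,1]$.

The function $w$ is concave and positive on $(-2,3)$. For $a\ge0$ and $b>0$, the map $(a,b)\mapsto a^2/b$ is convex, strictly increasing in $a$ and nonincreasing in $b$. Taking $a=y^2$ and $b=w(x+y)$ shows that $f$ is jointly convex and strictly convex in $y$. Since $S(x)=\{0\}$, problem (BP) minimizes $-x$ on $[0,1]$. Its only stationary point is $(1,0)$.

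**Theorem 8.** *Consider (7), and let $\gamma\in(0,\infty)$ and $\eta>0$. For every sufficiently small $\epsilon>0$, each feasible point of (BP) lies within distance $\eta$ of a point that is a strict local minimizer and a KKT point of $({\rm VP})_\gamma^\epsilon$.*

**Proof.** Fix $s=i2^{-j}\in\mathcal D$ and write $w=w_0-c_s|\cdot-s|$. The function $w_0$ is differentiable at $s$ by dominated convergence. Put $W=w(s)$ and $W'=w_0'(s)$.

Let $0<\delta<2^{-j}$. Every point of $\mathcal D\cap[s-\delta,s)$ has reduced denominator $2^l$ with $2^{-l}\le\delta$, and at most $\delta2^l$ of them have that denominator. Their total weight is thus at most $2\delta^2$. Hence both one-sided derivatives of $w$ at $s-\delta$ equal $W'+c_s+O(\delta^2)$.

Consider $z_t=(s-t,t)$ for small $t>0$. Its proximal point $\tilde y$ lies in $(0,t)$. Put $\delta=t-\tilde y$ and $\tilde z=(s-t,\tilde y)$. The optimality condition in (1) gives $\delta/\gamma=4\tilde y^3/w(s-\delta)+O(\tilde y^4)$. Therefore, as $t\downarrow0$,

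$$
\delta\sim\frac{4\gamma t^3}{W},\qquad a_t:=\frac{4t^3}{W}-\frac{4\tilde y^3}{w(s-\delta)}\sim\frac{48\gamma t^5}{W^2}.
$$

For $d=(d_x,d_y)$, put $d_r=d_x+d_y$. Uniformly in $d$,

$$
\begin{aligned}
f'(z_t;d)&=\frac{4t^3}{W}d_y-\frac{t^4}{W^2}\big(W'd_r-c_s|d_r|\big),\\
f'(\tilde z;d)&=\frac{4\tilde y^3}{w(s-\delta)}d_y-\frac{t^4}{W^2}(W'+c_s)d_r+O(t^6)|d_r|.
\end{aligned}
$$

Moving $y$ and the minimizer in (1) by the same amount shows that $v_\gamma'(z_t;d)\le f'(\tilde z;d)$. Also $\langle\nabla F,d\rangle=-d_r-d_y$. With $\lambda=1/a_t$, we obtain

$$
a_tL(d)\ge-a_td_r+\frac{2c_st^4}{W^2}\max\{d_r,0\}-O(t^6)|d_r| .
$$

Since $a_t$ has order $t^5$, for small $t$ the right side is positive whenever $d_r\ne0$. If $d_r=0$, it is zero and $\langle\nabla F,d\rangle=-d_y$. Thus Lemma 2 applies at $z_t$ for all small $t$.

The function $t\mapsto G(z_t)$ is continuous and positive, and it tends to zero with $t$. On any interval $(0,t_0)$ it therefore takes all sufficiently small positive values. Applying this to a finite $\eta/2$-net of $[0,1]$ contained in $\mathcal D$ completes the proof. ∎

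If only finitely many terms are kept in (7), then $f$ is semi-algebraic, and the proof still applies at each retained point $s$.

### 5.2 A strongly convex lower level program and iP-DwCA

We finally show that the algorithm can be attracted to a spurious solution. For linear $F$ and $C^1$ functions $f$ and $v_\gamma$, an exact iteration of iP-DwCA is

$$
z^{k+1}=\operatorname*{argmin}_{z\in C}\Big\{F(z)+\beta_k\max\{M_k(z)-\epsilon,0\}+\frac\alpha2\|z-z^k\|^2\Big\}, \tag{8}
$$

where

$$
M_k(z)=f(z)-v_\gamma(z^k)-\langle\nabla v_\gamma(z^k),z-z^k\rangle+\frac{\rho_v}2\|z-z^k\|^2
$$

is a convex majorant of $G$. Put $\nu_{k+1}=\max\{M_k(z^{k+1})-\epsilon,0\}$. The penalty $\beta_k$ increases by $\delta_\beta$ if

$$
\max\{\beta_k,1/\nu_{k+1}\}<c_\beta/\|z^{k+1}-z^k\|,
$$

and is otherwise unchanged. We omit the stopping test.

Consider $X=[0,1]$, $Y=[-T,T]\times[0,T]$ and

$$
\begin{aligned}
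f(x,y)&=\tfrac12y_1^2+\tfrac12(y_1-y_2)^2+\tfrac12\max\{y_2-x,0\}^2-\tfrac{\rho_f}2x^2,\\
F(x,y)&=-x-Ay_1+By_2.
\end{aligned} \tag{9}
$$

The function $f$ is piecewise quadratic, $\rho_f$-weakly convex and strongly convex in $y$, and it has a Lipschitz gradient. Again $S(x)=\{0\}$, so the best upper level decision is $x=1$ and the worst is $x=0$. Since $f-v$ is convex, every KKT point of the value function relaxation is a global minimizer of that relaxation.

**Theorem 9.** *Fix $\rho_f>0$, $\gamma\in(0,1/\rho_f)$, $\rho_v\ge\rho_f/(1-\gamma\rho_f)$ and $\alpha,\beta_0,\delta_\beta,c_\beta>0$. There are positive constants $A,B,R,T$, depending only on these parameters, such that the following holds for (9). For every $\epsilon\in(0,1]$ and every $z^0\in[0,1]\times[R,2R]\times[0,1]$, iteration (8) satisfies*

$$
x^k=0\qquad\text{for all }k\ge1 .
$$

*The iterates converge to a strict local minimizer $(0,\theta,0)$ of $({\rm VP})_\gamma^\epsilon$, where $\theta=O(\sqrt\epsilon)$.*

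The mechanism is as follows. At $(0,t,0)$ with $t>0$, the hinge term in (9) vanishes, but it is positive at the proximal point. To first order, increasing $x$ lowers $v_\gamma$ and leaves $f$ unchanged. The constraint therefore opposes a move that is feasible and improving for (BP). The proof is in Appendix A.

## Appendix A. Proof of Theorem 9

We first work with $Y=\mathbb R\times\mathbb R_+$, and choose the constants in the order $A,R,B,T$.

A point $z^{k+1}\in C$ solves (8) if and only if

$$
0\in\nabla F+\lambda_k\big(\nabla f(z^{k+1})-\nabla v_\gamma(z^k)\big)+(\alpha+\lambda_k\rho_v)(z^{k+1}-z^k)+\mathcal N_C(z^{k+1}) \tag{10}
$$

for some $\lambda_k\in[0,\beta_k]$. Here $\lambda_k=\beta_k$ if $M_k(z^{k+1})>\epsilon$, and $\lambda_k=0$ if $M_k(z^{k+1})<\epsilon$.

**The envelope on a ray.** We have $\nabla v_\gamma(x,y)=(\nabla_xf(x,\tilde y),(y-\tilde y)/\gamma)$. This map is Lipschitz, because $\nabla f$ is Lipschitz and (1) is strongly convex. Put

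$$
c=\frac{\gamma}{(1+\gamma)(1+3\gamma)},\qquad e=\frac{2+3\gamma}{(1+\gamma)(1+3\gamma)}\in(0,2),\qquad\Delta=2-e.
$$

At $(0,t,0)$ with $t>0$, solving (1) gives $\tilde y=ct\,(2+1/\gamma,\,1)$. At this point,

$$
\nabla f=t(0,2,-1),\qquad\nabla v_\gamma=t(-c,e,-c/\gamma),\qquad G=\Delta t^2/2. \tag{11}
$$

Define

$$
\theta=\sqrt{2\epsilon/\Delta},\quad\bar\theta=\sqrt{2/\Delta},\quad D=2+\rho_v,\quad\omega=1-\Delta/D,\quad A=\alpha\bar\theta+\frac{D}{c\,\omega}.
$$

**The first iteration.** Put $t_0=y_1^0$ and $\sigma=\alpha+\beta_0\rho_v$. There is a constant $K$, depending only on $\gamma$ and $\rho_f$, such that $\|\nabla v_\gamma(z^0)-t_0(-c,e,-c/\gamma)\|\le K$.

We try $z^1=(0,t_1,0)$ and $\lambda_0=\beta_0$, with $t_1$ determined by the $y_1$-component of (10). Then

$$
(eR-K)/2\le t_1\le2R+K/2+A/\alpha .
$$

Apart from the normal cone, the $x$-component of (10) is at least $-1+\beta_0(cR-K)-\sigma$, and the $y_2$-component is at least $B-\beta_0(t_1+K)-\sigma$.

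Choose $R$ so large that the first of these bounds is nonnegative, $t_1>\bar\theta$ and $\beta_0\Delta t_1\ge A$. Then $M_0(z^1)\ge G(z^1)>\epsilon$. Hence (10) holds for all sufficiently large $B$.

**The iteration restricted to the ray.** For $k\ge1$, let $t_{k+1}$ minimize the objective of (8) over the points $(0,t,0)$, with the prescribed penalty updates. On this line, $M_k=\frac\Delta2t^2+\frac{e+\rho_v}2(t-t_k)^2$. The optimality condition is

$$
(\alpha+\lambda_kD)(t_{k+1}-t_k)=A-\lambda_k\Delta t_k, \tag{12}
$$

with $\lambda_k$ as in (10). In particular, $t_{k+1}\ge\omega t_k>0$.

If $\lambda_k=0$, then $t_{k+1}>t_k$. Otherwise $t_{k+1}$ is a convex combination of $t_k$ and $A/(\lambda_k\Delta)$. By induction,

$$
\beta_k\Delta t_k\ge A\qquad(k\ge1).
$$

If $t_{k+1}>\theta$, then $\lambda_k=\beta_k$, and therefore $t_{k+1}\le t_k$. Thus the indices with $t_k>\theta$ form an initial segment, possibly infinite. We now bound $\lambda_k$ in two cases.

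*Case $t_k\le\theta$.* The penalty term vanishes at $t_k$, so comparing objective values gives $t_k\le t_{k+1}\le\theta$. Since $t_1>\theta$, it also follows that $t_k\ge\omega\theta$. Equation (12) yields $\lambda_k\Delta t_k\le A\le\lambda_kD\theta+\alpha\theta$. Hence

$$
\lambda_kt_k\ge\frac{\omega(A-\alpha\theta)}D\ge\frac1c,\qquad\lambda_kt_{k+1}\le\frac A{\omega\Delta}.
$$

*Case $t_k>\theta$.* Here $t_{k+1}\le t_k$, so (12) gives $\lambda_kt_k\ge A/\Delta\ge1/c$. For $1\le j<k$ we have $\lambda_j=\beta_j$. With $q=1-\beta_0\Delta/(\alpha+\beta_0D)\in(0,1)$, equation (12) gives

$$
t_{j+1}\le qt_j+\frac A{\Delta\beta_j}.
$$

Since $\beta_k/\beta_j\le1+(k-j)\delta_\beta/\beta_0$, we obtain

$$
\lambda_kt_{k+1}\le\beta_kt_k\le q^{k-1}(\beta_0+k\delta_\beta)t_1+\frac A\Delta\sum_{i\ge0}q^i\Big(1+\frac{(i+1)\delta_\beta}{\beta_0}\Big). \tag{13}
$$

The right side is bounded independently of $k$, $\epsilon$, $z^0$ and $B$.

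**The restricted and full iterations agree.** Choose $B>A/\Delta$ large enough for the first iteration and larger than the above bounds on $\lambda_kt_{k+1}$. By (11), apart from the normal cone, the $x$- and $y_2$-components of (10) are

$$
-1+c\lambda_kt_k\ge0,\qquad B-\lambda_kt_{k+1}+c\lambda_kt_k/\gamma\ge0.
$$

Thus (10) holds, and $z^k=(0,t_k,0)$ for every $k\ge1$.

**The limit.** The sequence $(t_k)$ is bounded and eventually monotone, so it has a limit $t_\infty$. If $t_\infty<\theta$, then $\lambda_k=0$ for large $k$, which contradicts $\lambda_kt_k\ge1/c$. If $t_\infty>\theta$, then $\nu_k$ stays away from zero while the steps tend to zero. The update rule then forces $\beta_k\to\infty$, which contradicts (13). Hence $t_\infty=\theta$.

At $(0,\theta,0)$, take $\lambda=A/(\Delta\theta)$. By (11),

$$
L(d)=\Big(\frac{Ac}\Delta-1\Big)d_x+\Big(B-\frac A\Delta\Big(1-\frac c\gamma\Big)\Big)d_{y_2}.
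$$

Both coefficients are positive, and $d_x,d_{y_2}\ge0$ on the tangent cone. If $L(d)=0$, then $\langle\nabla F,d\rangle=-Ad_{y_1}$. Lemma 2 shows that the limit is a strict local minimizer.

Finally, the iterates are bounded uniformly in $\epsilon$ and $z^0$. So are their proximal points, since the proximal map is nonexpansive and fixes zero. For sufficiently large $T$, replacing $Y$ by $[-T,T]\times[0,T]$ therefore changes none of the calculations. ∎
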